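# Tightest Local Value Function Bounds for Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning in Bayesian reinforcement learning (BRL) relies on bounds on the Bayes-optimal value function. These are usually obtained by value iteration with an optimistic or pessimistic backup at each state-action pair. We determine the tightest such backups for every prior that is independent across pairs. A local backup always yields an upper bound if and only if it dominates a Gittins index of the pair, and a memoryless counterpart of the index characterizes lower bounds.

For Dirichlet priors we give explicit backups whose bounds differ by at most $6H^{3/2}D^{1/2}/n$. Here $H$ is the effective horizon, $n$ is the smallest total count, and $D\le H$ measures the span of the value function. The bound of Lee and Kim (2015) can err by order $H^2D/n$ for every choice of its parameter. For $n\ge H$, our rate is optimal among all methods whose output is unchanged when actions are duplicated.

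## Introduction

A model-based BRL agent keeps a posterior over the dynamics and values each action for both its reward and its information. The resulting planning problem is too large to solve exactly. Exploration rules and search algorithms therefore work with bounds on its value.

Kolter and Ng (2009) obtain an upper bound from a reward bonus, and Araya-López, Thomas, and Buffet (2012) from virtual transitions to the best successor. Lee and Kim (2015) tighten the latter construction, extend it to the infinite horizon, and add a lower bound. These bounds allow for every future observation to be favorable. The agent, however, cannot choose its observations. It can only choose when to use a state-action pair, given what it has seen.

In this paper, we charge each pair for that freedom alone. This gives three results.

1. We prove an upper bound for arbitrary independent priors that contains the main theorem of Lee and Kim as a special case, together with a lower bound (Theorems 1 and 2).
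2. We show that the resulting backups are exactly the best local ones (Theorem 3).
3. For Dirichlet priors, we give explicit versions (Theorems 4 and 5). They reduce the worst-case gap by a factor of order $\sqrt{HD}$ once $n\ge HD$, and we prove a matching lower bound (Theorems 6 and 7).

## Background and Related Work

Consider an MDP with finite state and action sets $S$ and $A$, known rewards $R(s,a,x)$, and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Each pair $e=(s,a)$ has an unknown transition *row* $\theta_e$ in the simplex $\Delta(S)$. A *product belief* $b$ draws the rows independently from arbitrary distributions $b_e$. Posteriors of product beliefs are again product beliefs.

The Bayes-optimal value $V^*(\langle s,b\rangle)$ is the largest expected discounted return of a history-dependent policy, and deterministic policies suffice (Duff 2002). For $u:S\to\mathbb R$, write
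$$y_e^u(x)=R(s,a,x)+\gamma u(x).$$
We denote by $\mathrm{Dir}(n,p)$ the Dirichlet distribution with total count $n$ and mean $p$. Zero entries of $p$ are allowed.

For $b_e=\mathrm{Dir}(n_e,p_e)$ and an integer $\eta>0$, Lee and Kim set $U^0_{b,\eta}=R_{\max}H$ and
$$U^i_{b,\eta}(s)=\max_a\frac{n_e\,p_e\cdot y+(\eta-i+1)\max_x y(x)}{n_e+\eta-i+1},\qquad y=y_e^{U^{i-1}_{b,\eta}}.\tag{1}$$
Their main theorem states that $U^{\eta-d}_{b,\eta}(s)\ge V^*(\langle s,b'\rangle)$ whenever $b'$ is reached from $b$ in $d\le\eta$ steps.

Among other bounds, the bonus of Kolter and Ng is of order $H^2/n$ per step. Kawaguchi and Araya (2013) use fewer virtual transitions, but prove optimism only for a modified planning problem. Dimitrakakis (2009) bounds $V^*$ by the expected value of the revealed model, which is estimated by sampling.

The closest ideas to ours are those of Duff and Barto (1996) and Meuleau and Bourgine (1999), who guide exploration in MDPs with local bandit problems. To our knowledge, neither proves a bound on $V^*$. Our upper bound is a Lagrangian relaxation in the style of Whittle (1988), and it uses the index of Gittins (1979). Isolating one row by conditioning on the others goes back to Kalikow (1981), for uncontrolled walks in random environments. Enriquez and Sabot (2006) applied that method to Dirichlet rows, and our lower bound adapts their argument.

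## Tightest Upper and Lower Bounds

Fix a pair $e=(s,a)$ and a row belief $\beta$. Draw $\theta\sim\beta$, and then draw outcomes $X_0,X_1,\dots$ independently from $\theta$. A *schedule* is a sequence of times $t_k\in\{0,1,\dots,\infty\}$ such that

- $t_k$ is a function of $X_0,\dots,X_{k-1}$;
- $t_{k+1}\ge t_k+1$ if $X_k=s$, and $t_{k+1}\ge t_k+2$ otherwise.

For a bounded sequence $u=(u_t)$ of functions on $S$, let
$$\Phi_e(\beta;u)=\sup_{\text{schedules}}\mathbb E\sum_{k:\,t_k<\infty}\gamma^{t_k}\big[R(s,a,X_k)+\gamma u_{t_k+1}(X_k)-u_{t_k}(s)\big].$$
This quantity involves only one unknown row.

**Theorem 1.** *Given any state $s_0$, product belief $b$, and bounded sequence $u$,*
$$V^*(\langle s_0,b\rangle)\le u_0(s_0)+\sum_e\Phi_e(b_e;u).$$

*Proof.* Draw an outcome sequence for each pair in advance, and reveal its next entry whenever the pair is used. The sequences of different pairs are independent. For any deterministic policy, telescoping shows that its value minus $u_0(s_0)$ equals
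$$\mathbb E\sum_t\gamma^t\big[R(s_t,a_t,s_{t+1})+\gamma u_{t+1}(s_{t+1})-u_t(s_t)\big].\tag{2}$$
Group the terms by the pair used. Fix $e=(s,a)$ and condition on the sequences of all other pairs, which does not change the law of the sequence of $e$. The time $t_k$ of the $(k+1)$-th use of $e$ is now determined by $X_0,\dots,X_{k-1}$. If $X_k\ne s$, then $e$ cannot be used at time $t_k+1$. So these times form a schedule, and $e$ contributes at most $\Phi_e(b_e;u)$. □

To recover the theorem of Lee and Kim, apply Theorem 1 at $b'$ with $u_t=U_{b,\eta}^{\max(\eta-d-t,0)}$. At a time $t<\eta-d$, a row has at most $d+t$ observations beyond those in $b$, while (1) grants it $d+t+1$ copies of the best outcome. Each such term of $\Phi_e$ therefore has nonpositive conditional mean. Later terms are nonpositive outright, so $\Phi_e=0$.

We now choose $u$ differently. Let $\bar z_s(s)=\gamma$ and $\bar z_s(x)=\gamma^2$ for $x\neq s$. A *weighting* is a sequence $w_k=w_k(X_0,\dots,X_{k-1})$ with
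$$w_0=1,\qquad 0\le w_{k+1}\le \bar z_s(X_k)\,w_k.$$
Define
$$q_w(x)=\frac{\mathbb E\sum_k w_k\mathbf 1\{X_k=x\}}{\mathbb E\sum_k w_k},\qquad G_s(\beta,y)=\sup_w q_w\cdot y.$$
Thus $G_s$ is the Gittins index of an arm that pays $y(X_k)$ and takes one or two steps per pull. Let $U_b$ solve
$$U_b(s)=\max_a G_s\big(b_e,y_e^{U_b}\big).$$
The solution exists and is unique, since the right side is a $\gamma$-contraction.

**Corollary 1.** *Given any state $s$ and product belief $b$, $U_b(s)\ge V^*(\langle s,b\rangle)$.*

*Proof.* Take $u_t=U_b$. A schedule with $t_0<\infty$ gives the weighting $w_k=\gamma^{t_k-t_0}$. Its value is a positive multiple of $q_w\cdot y_e^{U_b}-U_b(s)\le0$. Hence every $\Phi_e$ vanishes. □

The lower bound needs only the memoryless weightings $w_k=\prod_{i<k}z(X_i)$, where $z$ ranges over
$$Z_s=\{z:\ z(s)=\gamma,\ \ 0\le z(x)\le\gamma^2\text{ for }x\ne s\}.$$
For these weightings, $q_w$ becomes
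$$q_z=\frac{\mathbb E[\theta/(1-\theta\cdot z)]}{\mathbb E[1/(1-\theta\cdot z)]}.$$
Define $M_s(\beta,y)=\min_{z\in Z_s}q_z\cdot y$, and let $L_b$ solve $L_b(s)=\max_aM_s(b_e,y_e^{L_b})$.

**Theorem 2.** *Given any state $s_0$ and product belief $b$, $L_b(s_0)\le V^*(\langle s_0,b\rangle)$.*

*Proof.* Let the stationary policy $\pi$ choose a maximizing action in each state. Fix $s$ and $e=(s,\pi(s))$. Given all the rows, let $f(x)=\mathbb E[\gamma^T]$, where $T\ge0$ is the hitting time of $s$ from $x$. Then $f$ does not depend on $\theta_e$, and $z=\gamma f\in Z_s$. The expected discounted number of visits to $s$ is $f(s_0)/(1-\theta_e\cdot z)$.

Apply (2) to $\pi$ with $u_t=L_b$. Given the other rows, $e$ contributes
$$f(s_0)\;\mathbb E_{\theta_e}\!\Big[\frac1{1-\theta_e\cdot z}\Big]\big(q_z\cdot y_e^{L_b}-L_b(s)\big)\ge0 .$$
Hence $\pi$ has value at least $L_b(s_0)$. □

We next show that neither backup can be improved. Fix $S$, $\gamma$, and a class $\mathcal B$ of row beliefs, such as all beliefs or all Dirichlet beliefs.

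**Definition 1.** *A local backup is a function $F_s(\beta,y)$ of $s\in S$, $\beta\in\mathcal B$ and $y\in\mathbb R^S$ with two properties.*

- *It is nondecreasing in $y$, and $F_s(\beta,y+c)=F_s(\beta,y)+c$ for constants $c$.*
- *For each $s$ and $p\in\Delta(S)$, some sequence $\beta_j\in\mathcal B$ converges weakly to the point mass at $p$ and has $F_s(\beta_j,y)\to p\cdot y$ for all $y$.*

*Let $u^F$ solve $u(s)=\max_aF_s(b_e,y_e^u)$. We call $F$ optimistic if $u^F\ge V^*(\langle\cdot,b\rangle)$ for every action set, reward function, and product belief with rows in $\mathcal B$. We call it pessimistic if the reverse inequality always holds.*

The second property says that the backup becomes exact as a row becomes known. Examples include adding a fixed number of virtual transitions and optimizing over a shrinking confidence set. Both $G$ and $M$ are local backups on the class of all beliefs and, by Theorem 4 below, on the Dirichlet class.

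**Theorem 3.** *A local backup $F$ is optimistic if and only if $F\ge G$ everywhere. It is pessimistic if and only if $F\le M$ everywhere.*

*Proof.* Sufficiency follows from Corollary 1, Theorem 2, and monotonicity of the fixed points.

For necessity, fix $s,\beta,y$ and put $\lambda=F_s(\beta,y)$. We use problems in which one pair at $s$ has belief $\beta$ and reward $y(x)-\lambda$. Every other pair has a known row and reward zero.

Known rows are to be read as limits along the sequences of Definition 1. Along these sequences, one backup of the zero function tends to zero, so $u^F\to0$ by contraction. The value of a fixed policy also converges, since it is the expectation of a bounded continuous function of the rows.

Suppose $F$ is optimistic. Use two actions, and let every known pair lead to $s$. Given a weighting $w$, start at $s$ and play the unknown pair. On returning to $s$ after outcome $X_k$, play it again with probability $w_{k+1}/(\bar z_s(X_k)w_k)$, and otherwise take the other action forever. This policy has value
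$$\mathbb E\sum_kw_k\,(y(X_k)-\lambda),$$
which optimism forces to be at most zero. Thus $q_w\cdot y\le\lambda$ for every $w$.

Suppose $F$ is pessimistic, and fix $z\in Z_s$. Use one action. Each $x\ne s$ moves to $s$ with probability $\rho_x$ and otherwise stays, where $\rho_x\in[0,1]$ solves $\gamma^2\rho_x/(1-\gamma+\gamma\rho_x)=z(x)$. The only policy has value
$$\mathbb E\,\frac{\theta\cdot y-\lambda}{1-\theta\cdot z}$$
at $s$, which pessimism forces to be at least zero. Thus $\lambda\le q_z\cdot y$. □

Adding a constant to the rewards shifts $u^F$ and $V^*$ equally, so the theorem also holds if rewards must be nonnegative.

Definition 1 excludes backups that use the reward range or change with the iteration, as (1) does. These can be better on individual problems, in which case one keeps the better bound. Theorem 7 will show that they cannot improve our worst-case rate.

## Explicit Bounds for Dirichlet Beliefs

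Computing $G$ by backward induction over count vectors is practical only when rows have few possible outcomes. For general $\beta=\mathrm{Dir}(n,p)$, we use the sets
$$P^+=\Big\{q\in\Delta(S):\ |q-p|\le\frac{H\,p}{n+1},\ \ \chi^2(q,p)\le\frac{2H}{(n+1)^2}\Big\},$$
$$P^-=\{q\in\Delta(S):\ (n-1)\,q\le n\,p\}.$$
Vector inequalities are coordinatewise. The divergence is $\chi^2(q,p)=\sum_x(q(x)-p(x))^2/p(x)$, with $0/0=0$. Put
$$\hat G(\beta,y)=\max_{q\in P^+}q\cdot y,\qquad \hat M(\beta,y)=\min_{q\in P^-}q\cdot y,$$
and let $\hat U_b$ and $\hat L_b$ be the corresponding fixed points. For $n>1$, the backup $\hat M$ simply deletes one unit of count from the best outcomes.

**Theorem 4.** *Given $\beta=\mathrm{Dir}(n,p)$, every $q_w$ lies in $P^+$ and every $q_z$ lies in $P^-$. Hence, for Dirichlet beliefs,*
$$\hat L_b\le L_b\le V^*(\langle\cdot,b\rangle)\le U_b\le\hat U_b .$$

*Proof.* Fix $w$, and write $q=q_w$ and $N=\mathbb E\sum_kw_k$. For $v:S\to\mathbb R$, the posterior mean
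$$\mu_k(v)=\frac{n\,p\cdot v+\sum_{i<k}v(X_i)}{n+k}$$
is a martingale with increments $(v(X_k)-\mu_k)/(n+k+1)$. Also $N\,q\cdot v=\mathbb E\sum_kw_k\mu_k(v)$.

Let $\varphi\ge0$ vanish at $\mu_0$, and let $a_j$ bound the conditional mean of $\varphi(\mu_{j+1})-\varphi(\mu_j)$ given $X_0,\dots,X_{j-1}$. Since $w_{j+1}\le\gamma w_j$, induction gives
$$\mathbb E[w_k\varphi(\mu_k)]\le\sum_{j<k}\gamma^{k-j}\,\mathbb E[w_ja_j].\tag{3}$$

*First constraint of $P^+$.* Let $v\ge0$, $\bar v=p\cdot v$, and $\epsilon_j=1/(n+j+1)$. From $\mu_{j+1}\ge(1-\epsilon_j)\mu_j$ we get
$$(\bar v-\mu_{j+1})_+\le(\bar v-\mu_j)_++\epsilon_j\bar v .$$
The process $(\mu_j-\bar v)_+$ has the same conditional drift, because the two processes differ by a martingale. By (3), for both the positive and the negative part,
$$\mathbb E[w_k(\mu_k(v)-\bar v)_\pm]\le\bar v\sum_{j<k}\gamma^{k-j}\epsilon_j\,\mathbb Ew_j.\tag{4}$$
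Summing over $k$ gives $|q\cdot v-\bar v|\le H\bar v/(n+1)$. Now take $v$ to be the indicator of a state.

*Second constraint of $P^+$.* Let $p\cdot\xi=0$ and $\sigma^2=p\cdot\xi^2$. Apply (3) to $\mu_k(\xi)$ with $\varphi(t)=t^2$ and $a_j=\epsilon_j^2\mu_j(\xi^2)$. Then apply (4) with $v=\xi^2$, using $\sum_{j>i}\epsilon_j^2\le\epsilon_i$:
$$\begin{aligned}
\mathbb E\sum_kw_k\mu_k(\xi)^2
&\le H\sum_j\epsilon_j^2\,\mathbb E[w_j\mu_j(\xi^2)]\\
&\le H\sigma^2\sum_j\epsilon_j^2\Big(\mathbb Ew_j+\sum_{i<j}\epsilon_i\,\mathbb Ew_i\Big)
\le\frac{2H\sigma^2N}{(n+1)^2}.
\end{aligned}$$
By Cauchy–Schwarz, $(q\cdot\xi)^2\le2H\sigma^2/(n+1)^2$. Take $\xi=q/p-1$ on the support of $p$, for which $q\cdot\xi=\sigma^2=\chi^2(q,p)$.

*The set $P^-$.* This is essentially the estimate of Enriquez and Sabot (2006), and we include a short proof. The claim is trivial for $n\le1$. Otherwise write $\theta=Y/T$, where the $Y(x)\sim\mathrm{Gamma}(np(x))$ are independent. Their sum $T$ is independent of $\theta$, and $\mathbb E[1/T]=1/(n-1)$. Put $c=1-z>0$. Since $1/(c\cdot Y)$ decreases in $Y(x)$,
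$$\mathbb E\frac{\theta(x)}{c\cdot\theta}=\mathbb E\frac{Y(x)}{c\cdot Y}\le np(x)\,\mathbb E\frac1{c\cdot Y}=\frac{np(x)}{n-1}\,\mathbb E\frac1{c\cdot\theta}.\qquad\square$$

The optimistic bonus is therefore at most $\sqrt{2H}/(n+1)$ times the standard deviation of $y$ under $p$. This scale is familiar from diffusion approximations of the Gittins index (Brezzi and Lai 2002). We now show that, for $n\ge H$, the set $P^+$ loses only an absolute factor, whatever $S$, $p$ and $y$ are.

**Lemma 1.** *Let $\beta=\mathrm{Dir}(n,p)$ and let $1\le m\le n$ be an integer. If $p\cdot\xi=0$, $|\psi|\le1$ and $m\,p\cdot\psi^2\le1$, then*
$$\mathbb E\Big|\sum_{k<m}\xi(X_k)\Big|\ge\frac m8\,p\cdot|\xi\psi| .$$

*Proof.* Let $(\xi_j,\psi_j)$ be the values of $(\xi,\psi)$ at independent draws from $p$, and put $f(i)=\mathbb E|\xi_1+\dots+\xi_i|$.

In the urn scheme of Blackwell and MacQueen (1973), $X_k$ is a fresh draw from $p$ with probability $n/(n+k)$. Otherwise it copies a uniformly chosen earlier outcome. Given the pattern of copies, our sum is $\sum_{j\le J}N_j\xi_j$ with all $N_j\ge1$. The number $J$ of fresh draws has $\mathbb EJ\ge m/2$.

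The expected absolute value of this sum is convex in each coefficient and, by Jensen's inequality, is smallest when that coefficient is zero. It is therefore at least $f(J)$. Averaging over subsets of size $J$ gives $f(J)\ge(J/m)f(m)$. So the left side of the lemma is at least $f(m)/2$.

Symmetrization, Khintchine's inequality with constant $1/\sqrt2$, and Cauchy–Schwarz give
$$2\sqrt2\,f(m)\ge\mathbb E\Big(\sum_{j\le m}\xi_j^2\Big)^{1/2}\ge\sum_{j\le m}\mathbb E\frac{|\xi_j\psi_j|}{(1+\sum_{i\ne j}\psi_i^2)^{1/2}}\ge\frac{m\,p\cdot|\xi\psi|}{\sqrt2}.$$
The last step uses independence and Jensen's inequality. □

**Theorem 5.** *Given $\beta=\mathrm{Dir}(n,p)$ with $n\ge H\ge2$, any state $s$, and any $y$,*
$$\hat G(\beta,y)-p\cdot y\le384\,\big(G_s(\beta,y)-p\cdot y\big).$$

*Proof.* Let $\xi=y-p\cdot y$, let $q$ attain $\hat G$, and put $\psi=(n+1)(q/p-1)/H$ on the support of $p$. Then $|\psi|\le1$, $p\cdot\psi^2\le2/H$, and
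$$\hat G(\beta,y)-p\cdot y\le(H/n)\,p\cdot|\xi\psi|.$$
Take $m=\lfloor H/2\rfloor\ge H/4$, so that $\gamma^{2m}\ge1/4$. Use the weighting $w_k=\gamma^{2k}$ for $k<m$ and $w_k=\gamma^{2k}\mathbf 1\{\mu_m(\xi)>0\}$ for $k\ge m$. Its total weight is at most $1/(1-\gamma^2)$, so Lemma 1 gives
$$q_w\cdot\xi\ge\gamma^{2m}\,\mathbb E[\mu_m(\xi)_+]=\frac{\gamma^{2m}}{2(n+m)}\,\mathbb E\Big|\sum_{k<m}\xi(X_k)\Big|\ge\frac{H\,p\cdot|\xi\psi|}{384\,n}.\qquad\square$$

## Computing and Reusing the Bounds in Real-Time Search

To compute the bounds, run value iteration with $\hat G$ from $R_{\max}H$ and with $\hat M$ from $R_{\min}H$. The iterates are monotone and converge at rate $\gamma$, so each one is a valid bound.

The backup $\hat M$ requires one sort, and $\hat G$ is a second-order cone program. If the first constraint of $P^+$ is dropped, the optimistic backup takes $O(|S|\log|S|)$ time (Iyengar 2005). A sweep then costs $O(|S|^2|A|\log|S|)$, within a logarithmic factor of (1). This cheaper version is still a valid upper bound and still satisfies Theorem 6 below.

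Lee and Kim reuse their bounds for up to $\eta$ levels of an AO* search tree. Ours can be reused at any depth.

**Corollary 2.** *Given any functions $u,l$ on $S$ and any Dirichlet belief $b'$,*
$$l(s)-H\delta^-\le V^*(\langle s,b'\rangle)\le u(s)+H\delta^+,$$
*where*
$$\delta^+=\max_{x,a}\big(\hat G(b'_{x,a},y^u_{x,a})-u(x)\big)_+,\qquad \delta^-=\max_x\big(l(x)-\max_a\hat M(b'_{x,a},y^l_{x,a})\big)_+.$$

*Proof.* The optimistic backup at $b'$ does not increase $u+H\delta^+$, so this function dominates $\hat U_{b'}$. Likewise $l-H\delta^-\le\hat L_{b'}$. Now apply Theorem 4. □

Suppose $u$ and $l$ are iterates computed at an ancestor of $b'$. Then only states whose rows have changed since that ancestor can contribute to $\delta^\pm$.

## Analysis on the Gap Between the Bounds

In this section, rewards lie in $[0,1]$. Let $\bar V$ be the optimal value function of the MDP with the mean rows $p_e$, and let
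$$D=1+\gamma(\max\bar V-\min\bar V)\le H.$$
The next proof uses the total-variance method of Azar, Munos, and Kappen (2013).

**Theorem 6.** *Given any Dirichlet belief $b$ whose rows all have total count at least $n$, and any state $s_0$,*
$$\hat U_b(s_0)-\hat L_b(s_0)\le6H^{3/2}D^{1/2}/n .$$

*Proof.* *Lower bound.* If $n_e>1$ and $q\in P^-$, then $\nu=n_ep_e-(n_e-1)q$ is a probability vector, and $p_e-q=(\nu-q)/n_e$. The vector $y=y_e^{\bar V}$ has span at most $D$, so
$$\hat M(b_e,y)\ge p_e\cdot y-D/n.$$
This is also true, trivially, when $n_e\le1$. Hence $\hat L_b\ge\bar V-HD/n$.

*Upper bound.* At each state $s$, fix an action and a vector $q_s$ that attain the maximum in the equation for $\hat U_b$. Let $p_s$ be the mean row of that action, and let $y_s$ be its vector $y_e^{\bar V}$. Let $\sigma_s$ be the standard deviation of $y_s$ under $p_s$, and let $g_s=\bar V(s)-p_s\cdot y_s\ge0$. With $\kappa=\sqrt{2H}/n$, the $\chi^2$ constraint gives
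$$|(q_s-p_s)\cdot v|\le\kappa\,\mathrm{sd}_{p_s}(v)\quad\text{for every }v.\tag{5}$$

Write $\mathcal A[f]=(1-\gamma)\,\mathbb E\sum_t\gamma^tf(s_t)$ for the chain with rows $q_s$ started at $s_0$, and put $\tau=\mathcal A[\sigma^2]^{1/2}$. This chain has value $\hat U_b$, and $\hat U_b\ge\bar V$ because $p\in P^+$. Telescoping and (5) give
$$0\le\frac{\hat U_b(s_0)-\bar V(s_0)}H=\mathcal A[(q-p)\cdot y-g]\le\kappa\tau-\mathcal A[g].\tag{6}$$

To bound $\tau$, let $h=\gamma(\bar V-\min\bar V)$ and $\tilde y_s=y_s-\gamma\min\bar V$. Both take values in $[0,D]$, where squaring is $2D$-Lipschitz. Moreover $0\le\tilde y_s-h\le1$ and $p_s\cdot\tilde y_s\ge h(s)-g_s$. Applying (5) to $\tilde y_s^2$,
$$\sigma_s^2=p_s\cdot\tilde y_s^2-(p_s\cdot\tilde y_s)^2\le q_s\cdot h^2-h(s)^2+2D(1+\kappa\sigma_s+g_s).$$
Telescoping gives $\mathcal A[\gamma\,q\cdot h^2-h^2]\le0$, so $\mathcal A[q\cdot h^2-h^2]\le D^2/H\le D$. By (6), $\mathcal A[g]\le\kappa\tau$. Therefore $\tau^2\le3D+4D\kappa\tau$, which implies $\tau\le\sqrt{3D}+4D\kappa$.

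Put $\zeta=\kappa\sqrt D$. The ratio in (6) is at most $\min\{1,\sqrt3\,\zeta+4\zeta^2\}\le3.1\,\zeta$. Thus
$$\hat U_b(s_0)-\bar V(s_0)\le5H^{3/2}D^{1/2}/n.$$
Adding the two estimates and using $D\le H$ finishes the proof. □

A single family of problems shows both that this rate is optimal and that (1) does not attain it.

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Given $n\ge H\ge8$ and an integer $2\le\ell\le H$, there is a one-action Dirichlet problem with all total counts equal to $n$ and $D\le\ell$ such that, at its start state:*

*(a) replacing the action by two independent copies raises $V^*$ by at least $cH^{3/2}\ell^{1/2}/n$;*

*(b) $U^\eta_{b,\eta}-V^*\ge c\min\{H,\,H^2\ell/n\}$ for every $\eta$.*

*Proof.* Let $r=H(1-\gamma^\ell)\in[\ell/2,\ell]$ and $p=1/(1+r)\le1/2$. The states are $0,\dots,\ell-1$, and the start state is $0$. State $0$ moves to $1$ with probability $\theta\sim\mathrm{Beta}(np,n(1-p))$ and otherwise stays. Each state $j\ge1$ moves surely to $j+1$ modulo $\ell$. The transition $0\to0$ pays $0$, and every other transition pays $1$.

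Given $\theta$, the value of state $0$ is
$$V(\theta)=\frac{H\theta r}{1-\theta+\theta r}.$$
This function is increasing and concave, so $V^*=\mathbb EV(\theta)\le V(p)=H/2$. All values of $\bar V$ lie in $[H/2,(H+r)/2]$, so $D\le\ell$.

(a) Let $m=\lfloor H/4\rfloor$, and let $K$ count the moves to state $1$ in the first $m$ trials at state $0$. Its mean is $\lambda=mp\ge\max\{1/9,\,H/(16r)\}$. Put $v(j)=\mathbb E[V(\theta)\mid K=j]$. Integration by parts gives, for $j<m$,
$$v(j+1)-v(j)=\frac{\mathbb EV'(\theta_j)}{n+m}>0,\qquad\theta_j\sim\mathrm{Beta}\big(np+j+1,\;n(1-p)+m-j\big).\tag{7}$$

Use the first copy for $m$ trials, and then switch permanently to the second if $v(K)<\mathbb Ev(K)$. The gain over never switching is
$$\mathbb E\big[\gamma^{m+(\ell-1)K}\,(\mathbb Ev(K)-v(K))_+\big].$$
Both factors are nonincreasing in $K$, so the gain is at least the product of their means. By Jensen's inequality, the first mean is at least $(1-2/H)^m\ge1/2$. The gain is therefore at least $\frac18\mathbb E|v(K)-v(K')|$, where $K'$ is an independent copy of $K$.

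Apply Lemma 1 with $\xi(x)=\mathbf 1\{x=1\}-p$ and $\psi(x)=\mathbf 1\{x=1\}/(3\sqrt\lambda)$. This gives
$$\mathbb E|K-K'|\ge\mathbb E|K-\lambda|\ge\sqrt\lambda/48.$$
Let $B=\lceil\lambda+100\sqrt\lambda\,\rceil\le310\lambda$. We have $\mathrm{Var}\,K=mp(1-p)\frac{n+m}{n+1}\le2\lambda$. The inequality $(x-t)_+\le x^2/(4t)$ then gives $\mathbb E(K-B)_+\le\sqrt\lambda/200$. Hence
$$\mathbb E|\min(K,B)-\min(K',B)|\ge\sqrt\lambda/100 .$$

For $j<\min(B,m)$ we have $\mathbb E\theta_j\le p+B/n\le80p$. Since $V'(\theta)=Hr/(1+(r-1)\theta)^2$ is convex, the increment in (7) is at least $Hr/(2\cdot81^2\,n)$. The gain is thus at least an absolute constant times $Hr\sqrt\lambda/n$, which proves (a).

(b) The quantity $U^\eta_{b,\eta}$ is the value of a modified problem. At each time $t<\eta$, probability $(t+1)/(n+t+1)$ is diverted to the best successor, and at time $\eta$ the largest possible value $H$ is paid.

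Let $\epsilon=H/(n+H)$. By monotonicity, $U^\eta_{b,\eta}$ is at least the value of following the mean model for $\lfloor H\rfloor$ steps and the model with $\theta_\epsilon=\epsilon+(1-\epsilon)p$ afterwards. Every state reaches $0$ within $\ell$ steps, so
$$U^\eta_{b,\eta}(0)-\frac H2\ge\gamma^{2H}\Big(V(\theta_\epsilon)-\frac H2\Big)\ge\frac H{32}\cdot\frac{\epsilon r}{\epsilon r+2}.$$
Since $\epsilon\ge H/(2n)$ and $V^*\le H/2$, this proves (b). □

Suppose a method returns the same valid interval before and after actions are duplicated. That interval must contain both values in part (a), so its width is at least $cH^{3/2}\ell^{1/2}/n$. This applies to any value iteration that evaluates a formula on each row and maximizes over actions, provided the formula does not involve $|A|$. The formula may use the iteration number and the reward range. For $n\ge H$, Theorem 6 is therefore optimal among these methods up to an absolute constant.

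## Conclusion and Future Work

We identified the tightest optimistic and pessimistic local backups for BRL with independent rows. For Dirichlet beliefs, explicit relaxations of these backups attain a gap of order $H^{3/2}D^{1/2}/n$ at nearly the per-sweep cost of the bounds of Lee and Kim.

Our results are theoretical, and we have not measured their effect on search time. It remains open to find an efficient constant-factor approximation of the optimal bonus for rows with many outcomes and $n<H$. Another open direction is to extend Theorem 3 to priors that tie several rows together.
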